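# A short proof of the oracle inequality for density estimation with GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belomestny, Moulines, Naumov, Puchkin and Samsonov proved a sharp oracle inequality for the Jensen–Shannon (JS) risk of vanilla generative adversarial networks. We derive it from two elementary exponential moment bounds and Markov's inequality. The argument uses no regularity of the densities and has explicit constants. It also gives a stronger statement, in which the complexity of the discriminators does not appear under the square root. As a consequence, suitable families of neural networks estimate a $\beta$-smooth $d$-dimensional density at the JS rate $n^{-2\beta/(2\beta+d)}$.

**Keywords and phrases:** generative adversarial network, oracle inequality, Jensen–Shannon divergence, exponential moments.

## 1. Introduction

A generative adversarial network (GAN) [Goodfellow et al., 2014] selects the generator whose samples are hardest to tell from the data. For the original, or vanilla, objective, Biau et al. [2020] bounded the JS risk by two approximation errors and a remainder of order $n^{-1/2}$. Belomestny et al. [2021] showed that the remainder shrinks together with the approximation errors, and deduced the nonparametric rate $(\log n/n)^{2\beta/(2\beta+d)}$. The journal version of their work [Puchkin et al., 2024] treats general Lipschitz parametrizations and adds a minimax lower bound. Our purpose is to give a short proof of the oracle inequality behind these results.

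**Model.** Let $X_1,\dots,X_n$ be i.i.d. copies of $X\sim P^*$ in a measurable space $\mathsf X$. Independently, let $Y_1,\dots,Y_n$ be i.i.d. copies of a latent variable $Y$ in a measurable space $\mathsf Y$. Consider a class $\mathcal G$ of measurable generators $g:\mathsf Y\to\mathsf X$ and a class $\mathcal D$ of measurable discriminators $D:\mathsf X\to(0,1)$. Put

$$
V_n(g,D)=\frac1{2n}\sum_{i=1}^n\Big[\log\big(2D(X_i)\big)+\log\big(2-2D(g(Y_i))\big)\Big],\qquad V(g,D)=\mathbb E V_n(g,D).
$$

This is the usual objective plus $\log 2$. The GAN estimate is any

$$
\hat g\in\arg\min_{g\in\mathcal G}\ \sup_{D\in\mathcal D}V_n(g,D).
$$

For a given $g$, let $p^*$ and $p_g$ be densities of $X$ and $g(Y)$ with respect to a common dominating measure, and write

$$
F(g)=\mathrm{JS}(p_g,p^*)=\frac12\int\Big(p^*\log\frac{2p^*}{p^*+p_g}+p_g\log\frac{2p_g}{p^*+p_g}\Big).
$$

The function $u\mapsto p^*\log u+p_g\log(1-u)$ is maximal at $D_g^*=p^*/(p^*+p_g)$, where we set $0/0=1/2$. Hence, as Goodfellow et al. [2014] observed,

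$$
V(g,D)\le F(g)\quad\text{for every measurable }D:\mathsf X\to(0,1). \tag{1}
$$

The approximation errors are

$$
\Delta_{\mathcal G}=\inf_{g\in\mathcal G}F(g),\qquad
\Delta_{\mathcal D}=\sup_{g\in\mathcal G}\inf_{D\in\mathcal D}\,[F(g)-V(g,D)],\qquad
\Delta=\Delta_{\mathcal G}+\Delta_{\mathcal D}.
$$

**Contributions.**

- We prove the oracle inequality [Belomestny et al., 2021, Theorem 1] in a stronger form (Theorem 1 and Corollary 1). The main observation is that (1), applied to the midpoint of $D$ and $1/2$, already gives the variance bound needed for fast rates. The supremum over discriminators is then controlled by the inequality of arithmetic and geometric means.
- We deduce the rate of convergence for neural networks, without its logarithmic factor (Theorem 2). No quantitative approximation theory for networks is needed.

**Notations.** We write $\mathcal N(\mathcal F,\|\cdot\|,\varepsilon)$ for covering numbers. For $s>0$, let $k$ be the largest integer strictly below $s$. The Hölder ball $\mathcal H^s(\Omega,H)$ consists of the functions whose derivatives of order at most $k$ are bounded by $H$, and whose derivatives of order $k$ are $(s-k)$-Hölder with constant $H$. As in Belomestny et al. [2021], its members are understood to satisfy

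$$
|f(x)-f(x')|\le C_\Omega H\|x-x'\|^{s\wedge1}. \tag{2}
$$

This is the definition for $s\le1$ and the mean value inequality for $s>1$; that paper takes $C_\Omega=d$. ReLU and ReQU networks are feed-forward networks with activations $t_+=t\vee0$ and $t_+^2$, respectively.

## 2. Assumptions

The oracle inequality needs only the following condition.

**Assumption A.** For some $\kappa\in(0,1/2]$, every $D\in\mathcal D$ takes values in $[\kappa,1-\kappa]$. The classes $\mathcal G$ and $\mathcal D$ are partitioned into $N$ and $M$ cells, respectively, so that

$$
\sup_{D\in\mathcal D}\|D\circ g-D\circ g'\|_\infty\le\frac\kappa n,\qquad \|D-D'\|_\infty\le\frac\kappa n
$$

whenever $g,g'$ share a cell and $D,D'$ share a cell.

We also recall the setting of Belomestny et al. [2021]. There $\mathsf X,\mathsf Y\subset\mathbb R^d$ are compact, densities are Lebesgue densities, and $\alpha,\beta>0$ are fixed. Let $\mathcal R(H,\Lambda)$ be the set of injective maps $g:\mathsf Y\to\mathsf X$ in $\mathcal H^{1+\beta}(\mathsf Y,H)$ whose Jacobian matrices have all singular values in $[\Lambda^{-1},\Lambda]$.

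**Assumption A$\phi$.** The density of $Y$ is $\phi\in\mathcal H^\beta(\mathsf Y,H_\phi)$, and $\Phi^{-1}\le\phi\le\Phi$ on $\mathsf Y$.

**Assumption A$p^*$.** We have $p^*=p_{g^*}$ for a map $g^*\in\mathcal R(H^*,\Lambda)$ from $\mathsf Y$ onto $\mathsf X$.

**Assumption AG.** We have $\mathcal G\subseteq\mathcal R(H_{\mathcal G},\Lambda_{\mathcal G})$, and $\mathcal N(\mathcal G,\|\cdot\|_{\mathcal H^{1+\beta}},\varepsilon)\le A_{\mathcal G}(B_{\mathcal G}/\varepsilon)^\gamma$ for $0<\varepsilon<\varepsilon_0$.

**Assumption AD.** The class $\mathcal D\subseteq\mathcal H^\alpha(\mathsf X,H_{\mathcal D})$ consists of functions with values in $[D_{\min},D_{\max}]\subset(0,1)$, and $\mathcal N(\mathcal D,\|\cdot\|_\infty,\varepsilon)\le A_{\mathcal D}(B_{\mathcal D}/\varepsilon)^\eta$ for $0<\varepsilon<\varepsilon_0$.

## 3. Main results

**Theorem 1.** *Suppose that Assumption A holds. For $\delta\in(0,1)$, put*

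$$
c=2+\log\frac1\kappa,\qquad r=\frac cn\log\frac{N+2}{\delta}.
$$

*With probability at least $1-\delta$,*

$$
\mathrm{JS}(p_{\hat g},p^*)\le\Delta+9\sqrt{\Delta r}+10r+\frac{\log M}{n}. \tag{3}
$$

**Corollary 1.** *Suppose that AG and AD hold. For $\delta\in(0,1/4)$, put $\varphi^2=\gamma\log n+\log(1/\delta)$ and $\psi^2=\varphi^2+\eta\log n$. With probability at least $1-\delta$,*

$$
\mathrm{JS}(p_{\hat g},p^*)-\Delta_{\mathcal G}-\Delta_{\mathcal D}\lesssim
\sqrt{\frac{\Delta_{\mathcal G}}n}\,\varphi+\sqrt{\frac{\Delta_{\mathcal D}}n}\,\varphi+\frac{\psi^2}{n}. \tag{4}
$$

*The hidden constant depends only on $\alpha$, $C_{\mathsf X}H_{\mathcal D}$, $D_{\min}$, $D_{\max}$, $A_{\mathcal G}$, $B_{\mathcal G}$, $A_{\mathcal D}$, $B_{\mathcal D}$ and $\varepsilon_0$.*

Corollary 1 contains [Belomestny et al., 2021, Theorem 1]. That theorem has the larger quantity $\psi$ in place of the second $\varphi$, holds with probability $1-4\delta$, and also assumes A$\phi$ and A$p^*$. The parameters listed above enter its proof as well, through its explicit constants and its choice of net radius.

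The original proof uses two uniform Bernstein bounds supported by ten lemmas. These establish the regularity of $p_g$ and $D_g^*$ in both $x$ and $g$, and compare the JS divergence and the excess loss of a discriminator with $L_2$ distances. None of these steps occurs in the proof of Theorem 1.

The proof in Puchkin et al. [2024] does not need bounded densities. It still controls $V_n-V$ uniformly over all pairs $(g,D)$, and it assumes that $p_g$ is Lipschitz in the parameter of $g$. The resulting bound has the complexities of both classes under the square root. Theorem 1 implies that result too, without the condition on $p_g$. Indeed, suppose that generators and discriminators are $L_{\mathcal G}$- and $L_\Theta$-Lipschitz in parameters from $[-1,1]^{d_{\mathcal G}}$ and $[-1,1]^{d_{\mathcal D}}$ with the maximum norm, and that discriminators are $L_{\mathsf X}$-Lipschitz in $x$. Regular grids give Assumption A with

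$$
N\le\lceil2nL_{\mathcal G}L_{\mathsf X}/\kappa\rceil^{d_{\mathcal G}},\qquad M\le\lceil2nL_\Theta/\kappa\rceil^{d_{\mathcal D}}.
$$

Our two tools have classical origins. Averaging with a reference function is standard in the study of maximum likelihood [van de Geer, 2000], and Bartlett et al. [2006] obtain variance bounds from convexity at a midpoint. Proposition 2 below is a two-sample form of an inequality of Li [1999] for convex models, known as the central condition [van Erven et al., 2015, Example 2.2]. Kaji et al. [2023] also analyse discriminators by likelihood methods. The idea of bounding the variance of the GAN objective by the JS divergence and the discriminator's excess loss is due to Belomestny et al. [2021]. What we add is the short route to this bound and from it to (3).

**Theorem 2.** *Let $\alpha>0$ and $\beta\ge1$, and let $\mathsf X$ and $\mathsf Y$ be closures of bounded Lipschitz domains. Suppose that A$\phi$ and A$p^*$ hold. For each $n$ there are a family $\mathcal G$ of ReQU networks satisfying AG and a family $\mathcal D$ of ReLU networks satisfying AD with exponent $\alpha\wedge1$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

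$$
\mathrm{JS}(p_{\hat g},p^*)\lesssim n^{-2\beta/(2\beta+d)}+\frac{\log(1/\delta)}n. \tag{5}
$$

*The families and the hidden constant depend on $p^*$ only through $\mathsf X$, $\mathsf Y$, $\phi$, $\beta$, $H^*$ and $\Lambda$. The constant does not depend on $n$ or $\delta$. With ReQU discriminators, AD can be met with exponent $\alpha$ itself.*

Since $\mathrm{JS}\le\log2$, for $n\ge2$ the bound (5) implies the rate $(\log(n/\delta)/n)^{2\beta/(2\beta+d)}$ of Belomestny et al. [2021]. It matches the lower bound that Puchkin et al. [2024] prove on the cube for uniform $\phi$ and $\beta>2$.

**Remark 1.** Theorem 2 is worded differently from [Belomestny et al., 2021, Theorem 2] in two places. First, that paper applies the mean value inequality on the supports without naming a condition on them. We name one, which covers all convex bodies. Second, a ReLU network that is $C^1$ on a domain is affine there, so we distinguish the two activations when $\alpha>1$.

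Neither statement bounds the size of the networks. The original construction uses sparse architectures, whereas ours uses finite families whose network sizes we do not track. Nets with pairwise tests go back to Le Cam [1973] and Birgé [1983]. For GANs, pairwise optimal discriminators appear in Chae [2022] and Stéphanovitch et al. [2023].

## 4. Proofs of the main results

**Proof of Theorem 1.** We may suppose that there is $\bar g\in\mathcal G$ with $F(\bar g)\le\Delta_{\mathcal G}$, and that each $g\in\mathcal G$ has a discriminator $D_g\in\mathcal D$ with $V(g,D_g)\ge F(g)-\Delta_{\mathcal D}$. If the infima are not attained, run the argument with slightly larger numbers and pass to the limit. Put

$$
\ell=\log\frac{N+2}\delta>1,\qquad \tau=\frac1{2+\sqrt{\Delta/r}}\le\frac12,
$$

so that $r=c\ell/n$. The logarithm is $\kappa^{-1}$-Lipschitz on $[\kappa,1]$. Hence $V_n(g,D)$ changes by at most $1/(2n)$ when $g$ moves within its cell, and by at most $1/n$ when $D$ does.

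**Step 1.** We first show that generators far from $p^*$ have a large empirical loss. The following bound is proved in Appendix A.1.

**Proposition 1.** *For every $g$, every measurable $D:\mathsf X\to[\kappa,1-\kappa]$, every $|\lambda|\le1/c$ and $V=V(g,D)$,*

$$
\mathbb E\exp\{\lambda n\,(V_n(g,D)-V)\}\le\exp\{c\lambda^2n\,(2F(g)-V)\}.
$$

Take $\lambda=\mp\tau/c$ and apply Markov's inequality. For a fixed pair $(g,D)$, each of the bounds

$$
V_n(g,D)\ge(1+\tau)V(g,D)-2\tau F(g)-r/\tau, \tag{6}
$$

$$
V_n(g,D)\le(1-\tau)V(g,D)+2\tau F(g)+r/\tau \tag{7}
$$

fails with probability at most $e^{-\ell}$.

Call $g$ *bad* if $F(g)$ exceeds the right-hand side of (3). This property does not depend on the sample. From each cell that contains a bad generator, select one. Apply (6) to the pairs $(g,D_g)$. Outside an event of probability at most $Ne^{-\ell}$, every selected $g$ satisfies

$$
V_n(g,D_g)\ge(1-\tau)F(g)-(1+\tau)\Delta_{\mathcal D}-r/\tau. \tag{8}
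$$

**Step 2.** We next show that $\bar g$ has a small empirical loss. Let $\bar D$ be $D^*_{\bar g}$ clipped to $[\kappa,1-\kappa]$; it need not belong to $\mathcal D$. The following bound is proved in Appendix A.2.

**Proposition 2.** *For every measurable $D:\mathsf X\to[\kappa,1-\kappa]$,*

$$
\mathbb E\exp\{2n\,(V_n(\bar g,D)-V_n(\bar g,\bar D))\}\le1.
$$

Apply Markov's inequality to one discriminator from each of the $M$ cells. Then bound $V_n(\bar g,\bar D)$ by (7) and (1). Outside an event of probability at most $2e^{-\ell}$,

$$
\sup_{D\in\mathcal D}V_n(\bar g,D)\le V_n(\bar g,\bar D)+\frac{\log M+\ell}{2n}+\frac1n
\le(1+\tau)\Delta_{\mathcal G}+\frac r\tau+\frac{\log M+\ell+2}{2n}. \tag{9}
$$

**Step 3.** With probability at least $1-(N+2)e^{-\ell}=1-\delta$, both (8) and (9) hold. Suppose that they hold and that $\hat g$ is bad. Let $g$ be the generator selected from its cell. By the definition of $\hat g$,

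$$
V_n(g,D_g)\le V_n(\hat g,D_g)+\frac1{2n}\le\sup_{D\in\mathcal D}V_n(\bar g,D)+\frac1{2n}.
$$

Insert (8) and (9), and use $(\ell+3)/(2n)\le r\le r/(2\tau)$. This gives

$$
(1-\tau)F(g)\le(1+\tau)\Delta+\frac{5r}{2\tau}+\frac{\log M}{2n}.
$$

Since $\tau\le1/2$, it follows that

$$
F(g)\le(1+4\tau)\Delta+\frac{5r}\tau+\frac{\log M}n\le\Delta+9\sqrt{\Delta r}+10r+\frac{\log M}n.
$$

So $g$ is not bad, a contradiction. $\square$

**Proof of Corollary 1.** The case $n=1$ is trivial, because $\mathrm{JS}\le\log2\le\psi^2$. Let $n\ge2$ and $\kappa=D_{\min}\wedge(1-D_{\max})$. Cover $\mathcal G$ and $\mathcal D$ by balls of radii $c_0n^{-1/(\alpha\wedge1)}$ and $c_0/n$ in their respective norms. The Hölder norm dominates the uniform norm, so (2) gives Assumption A once $c_0<\varepsilon_0$ is small enough in terms of $\kappa$, $\alpha$ and $C_{\mathsf X}H_{\mathcal D}$. By AG and AD,

$$
\log N\lesssim1+\gamma\log n,\qquad\log M\lesssim1+\eta\log n.
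$$

As $\log(1/\delta)>1$, we obtain $r\lesssim\varphi^2/n$ and $\log M\lesssim\psi^2$. Now (3) implies (4). $\square$

**Proof of Theorem 2.** We use the classical facts and the two lemmas of Appendix A.3. Put $\varepsilon=n^{-\beta/(2\beta+d)}$, $\rho=\Phi\Lambda^d$ and $\kappa=1/(1+\rho^2)$. Let $\mathcal P$ be the set of all densities allowed by A$p^*$.

**Step 1.** We construct the families. By Lemma 1(a), the members of $\mathcal P$ take values in $[\rho^{-1},\rho]$ on $\mathsf X$ and lie in one ball of $\mathcal H^\beta(\mathsf X)$. By (F1) and (F2), $\mathcal P$ has an $\varepsilon$-net $p_1,\dots,p_N\in\mathcal P$ in the uniform norm with $\log N\lesssim\varepsilon^{-d/\beta}$.

The ratios $p_i/(p_i+p_j)$ are uniformly Lipschitz and take values in $[\kappa,1-\kappa]$. Lemmas 1(b) and 2 therefore provide ReQU networks $f_j\in\mathcal R(C,2\Lambda)$ and uniformly Lipschitz ReLU networks $D_{ij}:\mathsf X\to[\kappa,1-\kappa]$ such that

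$$
\|p_{f_j}-p_j\|_{L_1}\le\varepsilon^2,\qquad\Big\|D_{ij}-\frac{p_i}{p_i+p_j}\Big\|_\infty\le\varepsilon.
$$

Take $\mathcal G=\{f_j\}$ and $\mathcal D=\{D_{ij}\}$. They satisfy AG and AD, the latter with exponent $\alpha\wedge1$. The covering bounds hold with $\gamma=1+\log N$, $\eta=2\gamma$, $A_{\mathcal G}=A_{\mathcal D}=\varepsilon_0=1$ and $B_{\mathcal G}=B_{\mathcal D}=e$.

**Step 2.** We bound the approximation errors. For $D$ with values in $[\kappa,1-\kappa]$, the inequality $\log z\le z-1$ gives

$$
F(g)-V(g,D)\le\int\frac{(D_g^*-D)^2}{D(1-D)}\,\frac{p^*+p_g}2\le\frac1\kappa\int(D_g^*-D)^2(p^*+p_g).
$$

Choose $i$ with $\|p^*-p_i\|_\infty\le\varepsilon$. Fix $j$, and put $g=f_j$ and $u=p^*/(p^*+p_j)$. Then

$$
|D_g^*-u|\le1,\qquad|D_g^*-u|\,(p^*+p_g)=u\,|p_g-p_j|.
$$

If $D$ is uniformly within $\varepsilon$ of $p_i/(p_i+p_j)$, then $|D-u|\le(1+\rho)\varepsilon$. Consequently,

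$$
F(f_j)-V(f_j,D)\le\kappa^{-1}\big(2\|p_{f_j}-p_j\|_{L_1}+4(1+\rho)^2\varepsilon^2\big)\lesssim\varepsilon^2.
$$

The choice $D=D_{ij}$ shows that $\Delta_{\mathcal D}\lesssim\varepsilon^2$. The choice $j=i$ and $D\equiv1/2$, for which $V=0$, shows that $\Delta_{\mathcal G}\lesssim\varepsilon^2$.

**Step 3.** Apply Theorem 1 with singleton cells, so that $M\le N^2$. With probability at least $1-\delta$,

$$
\mathrm{JS}(p_{\hat g},p^*)\lesssim\varepsilon^2+\frac{\varepsilon^{-d/\beta}+\log(1/\delta)}n,
$$

which is (5).

For the last assertion, use the Weierstrass theorem to take for $D_{ij}$ a polynomial within $\varepsilon\wedge(\kappa/2)$ of $p_i/(p_i+p_j)$, and replace $\kappa$ by $\kappa/2$. Polynomials are ReQU networks and belong to every Hölder class. The radius $H_{\mathcal D}$ may now depend on $n$, but it plays no role in the argument. $\square$

## Appendix A: Technical results

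### A.1. Proof of Proposition 1

Put $a=\frac12\log(2D(X))$ and $b=\frac12\log(2-2D(g(Y)))$, so that $V=\mathbb Ea+\mathbb Eb$. The midpoint $D'=(D+1/2)/2$ satisfies

$$
2D'(X)=e^a\cosh a,\qquad 2-2D'(g(Y))=e^b\cosh b.
$$

Take logarithms and expectations, and apply (1) to $D'$:

$$
V+\mathbb E\log\cosh a+\mathbb E\log\cosh b=2V(g,D')\le2F(g). \tag{10}
$$

Both $|a|$ and $|b|$ are at most $\frac12\log(1/\kappa)=c/2-1$. For $0\le s\le c/2-1$, the bound $e^{2s}\ge1+2s$ gives $\tanh s\ge s/(1+s)\ge2s/c$. Integrating, we get $\log\cosh s\ge s^2/c$. Hence (10) yields

$$
\mathbb Ea^2+\mathbb Eb^2\le c\,(2F(g)-V).
$$

Since $|\lambda a|\le1$ and $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb Ee^{\lambda(a-\mathbb Ea)}\le e^{\lambda^2\mathbb Ea^2}$, and likewise for $b$. Multiply these bounds over the $2n$ independent observations. $\square$

### A.2. Proof of Proposition 2

By independence, the expectation equals $(uv)^n$, where

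$$
u=\int p^*\,\frac D{\bar D},\qquad v=\int p_{\bar g}\,\frac{1-D}{1-\bar D}.
$$

Both densities integrate to one, so

$$
u+v-2=\int\frac{(D-\bar D)(D^*_{\bar g}-\bar D)}{\bar D(1-\bar D)}\,(p^*+p_{\bar g}).
$$

At each point the clipped value $\bar D$ lies between $D$ and $D^*_{\bar g}$, so the integrand is nonpositive. Thus $u+v\le2$, and $uv\le1$. $\square$

**Remark 2.** Both propositions remain true if the fake-sample term is averaged over $m\ge n$ latent variables, because $(\mathbb Ee^{n\xi/m})^m\le(\mathbb Ee^\xi)^n$ for any random variable $\xi$. If the two samples depend on each other, the Cauchy–Schwarz inequality gives both propositions with all exponents halved. Then (3) holds with $r$ and $\log M$ doubled.

### A.3. Auxiliary results

This subsection is used only for Theorem 2. We need three classical facts, in which $\Omega$ is the closure of a bounded Lipschitz domain.

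- **(F1)** A $C^1$ function $f$ on $\Omega$ is Lipschitz with constant $C\|\nabla f\|_\infty$. Every $f\in\mathcal H^s(\Omega,H)$ has a compactly supported extension in $\mathcal H^s(\mathbb R^d,CH)$, where $C=C(\Omega,s)$ [Whitney, 1934; Stein, 1970, Chapter VI].
- **(F2)** For a cube $Q\subset\mathbb R^d$ and $0<\varepsilon\le1$, we have $\log\mathcal N(\mathcal H^s(Q,H),\|\cdot\|_\infty,\varepsilon)\le C(Q,s,H)\,\varepsilon^{-d/s}$ [Kolmogorov and Tikhomirov, 1959].
- **(F3)** There is a smooth vector field $w$ on $\mathbb R^d$ such that $T_t(x)=x+tw(x)$ maps $\Omega$ into its interior for all small $t>0$ [Ern and Guermond, 2016, Lemma 2.1]. For convex $\Omega$, one can take $w(x)=x_0-x$ with $x_0$ an interior point.

Every polynomial map is a ReQU network [Li et al., 2019]. This follows from the identities $t^2=t_+^2+(-t)_+^2$ and $4st=(s+t)^2-(s-t)^2$.

**Lemma 1.** *In the setting of Theorem 2, let $g\in\mathcal R(H^*,\Lambda)$ map $\mathsf Y$ onto $\mathsf X$. There is a constant $C$, independent of $g$, such that:*

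*(a) $p_g\in\mathcal H^\beta(\mathsf X,C)$, and $(\Phi\Lambda^d)^{-1}\le p_g\le\Phi\Lambda^d$ on $\mathsf X$;*

*(b) there are polynomial maps $f_k\in\mathcal R(C,2\Lambda)$ with $\|p_{f_k}-p_g\|_{L_1}\to0$.*

**Proof.** (a) The map $h=g^{-1}$ is a homeomorphism. On the interior of $\mathsf X$ it satisfies $\nabla h=(\nabla g\circ h)^{-1}$, so it is Lipschitz by (F1), uniformly in $g$. Differentiate this formula repeatedly. Each derivative of $h$ of order $1\le k<1+\beta$ is a fixed polynomial in $1/\det\nabla g$ and the derivatives of $g$ of order at most $k$, evaluated at $h$. Hence $h\in\mathcal H^{1+\beta}(\mathsf X,C)$. Both claims now follow from $p_g=(\phi\circ h)\,|\det\nabla h|$, where the determinant has constant sign.

(b) Extend $T_{1/k}\circ g$ to $\mathbb R^d$ by (F1), where $T_t$ is given by (F3) for $\mathsf X$. Convolution with a narrow Gaussian changes this map arbitrarily little in $C^1$ and does not increase its Hölder norm. The result is entire, so its Taylor polynomials converge to it on bounded sets, together with all derivatives. Since $T_{1/k}(\mathsf X)$ is a compact subset of the interior of $\mathsf X$, we obtain polynomial maps with

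$$
f_k(\mathsf Y)\subseteq\mathsf X,\qquad f_k\in\mathcal H^{1+\beta}(\mathsf Y,C),\qquad f_k\to g\ \text{ in }C^1(\mathsf Y).
$$

For large $k$, the singular values of $\nabla f_k$ lie in $[(2\Lambda)^{-1},2\Lambda]$. The map $f_k$ is also injective for large $k$, because $g^{-1}$ is Lipschitz and the Lipschitz constant of $f_k-g$ tends to zero. Finally, a change of variables gives

$$
1-\tfrac12\|p_{f_k}-p_g\|_{L_1}=\int p_{f_k}\wedge p_g=\int_{\mathsf Y}\phi\wedge\big((p_g\circ f_k)\,|\det\nabla f_k|\big).
$$

The last integrand converges uniformly to $\phi$, whose integral is one. $\square$

**Lemma 2.** *Let $u:\mathsf X\to[\kappa,1-\kappa]$ be $K$-Lipschitz for the $\ell_1$ norm, with $K>0$, and let $\varepsilon>0$. There is a $K$-Lipschitz ReLU network $D$ with values in $[\kappa,1-\kappa]$ and $\|D-u\|_\infty\le\varepsilon$.*

**Proof.** We use a finite version of the formula of McShane [1934]. Let $S\subset\mathsf X$ be a finite $\varepsilon/(2K)$-net for the $\ell_1$ norm, and put

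$$
D(x)=(1-\kappa)\wedge\min_{z\in S}\big(u(z)+K\|x-z\|_1\big).
$$

This function is $K$-Lipschitz and satisfies $u\le D\le u+\varepsilon$ on $\mathsf X$. It is a ReLU network, because $t=t_+-(-t)_+$, $|t|=t_++(-t)_+$ and $s\wedge t=s-(s-t)_+$. $\square$
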